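# Nearly Tight Matrix-Vector Bounds for the Extended Trust-Region Subproblem with Many Constraints and an Inscribed Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Lanczos method of Song and Yang for the extended trust-region (ETR) subproblem uses one starting vector for each independent linear constraint. We determine, up to logarithmic factors, how far the number of Hessian-vector products can be reduced when the constraints are numerous and the feasible region contains a ball of radius $r$. Consider $n$ variables, $m$ inequalities, a unit trust region, and a Hessian and linear term of norm at most one. Put $L=\log(2/(r\varepsilon))$. For $r\le1/4$, small $\varepsilon$, large $n$, and $m\ge(r\varepsilon)^{-2}$, every randomized algorithm needs $\Omega(\min\{n,\,r^{-2}\varepsilon^{-5/2}L^{-1}\log m\})$ products to find a feasible point whose value is within $\varepsilon$ of the global minimum. Conversely, a randomized block Lanczos method whose starting blocks contain no constraint normal uses $O(r^{-2}\varepsilon^{-5/2}(L^3+\log n)\log 2m)$ products. Arithmetic is exact, and only products are counted.

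**Key words.** extended trust-region subproblem, block Lanczos method, matrix-vector complexity, lower bound, Wishart matrix

**AMS subject classifications.** 90C20, 90C26, 90C60, 65K05

## 1. Introduction

The subject of this paper is the cost of globally solving the extended trust-region (ETR) subproblem

$$\min\ f(p):=\tfrac12p^TMp+q^Tp\quad\text{s.t.}\quad Bp\le\gamma,\quad \|p\|\le1, \tag{1}$$

when the symmetric matrix $M\in\mathbb R^{n\times n}$ is available only through products $v\mapsto Mv$. The data $q$, $B\in\mathbb R^{m\times n}$, and $\gamma$ are given explicitly. We scale the objective so that $\|M\|\le1$ and $\|q\|\le1$. Linear equalities can be removed beforehand by passing to their solution space, which costs one product.

Much is known about the structure of (1). Convex relaxations are exact under a dimension condition [10] or when the constraints do not intersect in the ball [5], and the problem is polynomially solvable when few faces meet the ball [3].

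For $m=0$, the Lanczos method of Gould et al. [9], with one added random vector, reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\log n)$ products [6]. Song and Yang [17] extended the Lanczos approach to (1) by projecting onto the block Krylov subspace generated by $[q,B^T]$. They bounded the errors in the value, the solution, and the multipliers. Each of their steps takes $\operatorname{rank}[q,B^T]$ products. With many constraints, the first step alone can therefore cost as much as reading $M$.

Random projection is another way to treat many constraints. Vu et al. [18] reduce (1) to dimension $O(\varepsilon^{-2}\log m)$, and the radius of a ball inside the feasible region enters the related analysis in [7]. The error bound in [18], however, is proportional to the nuclear norm of $M$, which can be $n\|M\|$.

Lower bounds for randomized algorithms are known for eigenvalue problems [4, 16] and, recently, for rank-$k$ approximation [20]. The bounds for one eigenvector apply to (1) with $m=0$. They are of order $\varepsilon^{-1/2}$, up to a factor $\log n$. We know of no published lower bound that reflects the linear constraints.

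We study the case in which the feasible region contains a ball of radius $r$. Let $T^*$ be the worst-case number of products needed to find a feasible point with objective error at most $\varepsilon$, and let $L=\log(2/(r\varepsilon))$. For $r\le1/4$, small $\varepsilon$, large $n$, and $m\ge(r\varepsilon)^{-2}$, we prove that

$$c\min\Big\{n,\ \frac{\log m}{r^2\varepsilon^{5/2}L}\Big\}\ \le\ T^*\ \le\ \min\Big\{n,\ \frac{C\,(L^3+\log n)\log m}{r^2\varepsilon^{5/2}}\Big\}. \tag{2}$$

The ratio of the two sides is bounded independently of $m$, so (2) is also informative for exponentially many constraints. Up to logarithmic factors in $n$ and $1/(r\varepsilon)$, the block size of [17] can thus be lowered to $(r\varepsilon)^{-2}\log m$ with $\varepsilon^{-1/2}$ steps, and no algorithm uses fewer products. The exponent of $1/\varepsilon$ is $1/2$ if either the linear constraints or the nonconvexity is removed. When both are present it is $5/2$, even for $r=1/4$.

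The lower bound starts from the observation of Braverman et al. [4] that adaptive products leave a Wishart Schur complement unobserved. Zhang et al. [20] used the singular version of this fact to show that most of a large null space stays hidden. That does not suffice here, because a solution of (1) is a single vector, and single approximate null vectors are cheap to compute. We show that one particular null vector, selected by the constraints, stays hidden. A vector near the hypercube was planted in a random subspace in [1], to give evidence of computational hardness. Truncated likelihood ratios were applied to matrix-vector queries in [16].

Section 2 fixes the model and collects standard facts. Section 3 proves the result on hidden null vectors, and section 4 derives the lower bound from it. Section 5 contains the algorithm, and section 6 lists some remaining questions.

## 2. Notation and preliminary results

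The letters $c$ and $C$ denote positive absolute constants whose values may change. Norms are Euclidean or spectral, and logarithms are natural. The rows $b_i^T$ of $B$ are scaled to unit length. We write $\Phi$ for the unit ball, $\Omega$ for the feasible region of (1), and $f^*$ for the optimal value. An *$\varepsilon$-solution* is a point $p\in\Omega$ with $f(p)\le f^*+\varepsilon$.

**Assumption 2.1.** We have $\|M\|\le1$ and $\|q\|\le1$, and $\Omega$ contains a ball of radius $r$. Its center is denoted by $p_c$.

An algorithm knows $q,B,\gamma,r$, and $\varepsilon$. It may choose each query, and its output, as any measurable function of the previous answers and a random seed. It is not confined to a Krylov subspace. We define $T^*=T^*(n,m,r,\varepsilon)$ as the least $T$ for which some algorithm with at most $T$ products returns an $\varepsilon$-solution with probability at least $2/3$, on every instance that has at most $m$ inequalities and satisfies Assumption 2.1.

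### 2.1. An exact penalty

For $R>0$, let

$$\varphi(p):=R\max\{0,\ \max_i(b_i^Tp-\gamma_i)\}=\max_{\mu\in\Lambda}\mu^T(Bp-\gamma), \tag{3}$$

where $\Lambda:=\{\mu\ge0:\sum_i\mu_i\le R\}$. The next lemma is the classical argument of Robinson [15].

**Lemma 2.2.** *Let Assumption 2.1 hold and let $R=4/r$. From any $p\in\Phi$ one can compute, without products, a point $p^\circ\in\Omega$ with $f(p^\circ)\le f(p)+\varphi(p)$. In particular, $\min_\Phi(f+\varphi)=f^*$.*

*Proof.* Let $v=\varphi(p)/R$ and $p^\circ=(rp+vp_c)/(r+v)$. Since $b_i^Tp_c\le\gamma_i-r$ for all $i$, we have $p^\circ\in\Omega$. Moreover, $\|p^\circ-p\|\le2v/r$, and $f$ is $2$-Lipschitz on $\Phi$. ∎

### 2.2. Krylov subspaces and Gaussian matrices

We write $\mathcal K_k(M,G)$ for the range of $[G,MG,\dots,M^{k-1}G]$. After $k$ block Lanczos steps, the action of $M$ on this subspace is known. The Chebyshev polynomial $\mathscr T_k$ is bounded by one in modulus on $[-1,1]$, is nondecreasing on $[1,\infty)$, and satisfies

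$$\mathscr T_k(1+x)\ge\tfrac12(1+\sqrt{2x})^k\qquad(x\ge0). \tag{4}$$

For $0<\zeta\le1$, the unit sphere of $\mathbb R^j$ has a $\zeta$-net with at most $(3/\zeta)^j$ points.

A *Gaussian* matrix or vector has independent standard normal entries. For a $b\times a$ Gaussian matrix $X$, let $\mathcal W(a,b)$ be the law of $S=X^TX$. We allow $b<a$. The following facts are standard; see [8] for the first.

- **(G1)** $\|X\|\le\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$. If $b\ge a$, the same probability bound holds for $\sigma_{\min}(X)\ge\sqrt b-\sqrt a-t$.
- **(G2)** If $b\ge a+2$, then $\mathbb ES^{-1}=I/(b-a-1)$.
- **(G3)** Orthogonalizing the columns of $X$ against the first one gives
$$S=\begin{bmatrix}\chi^2&\chi g^T\\ \chi g&gg^T+S'\end{bmatrix}.$$
Here $\chi^2$ is chi-square with $b$ degrees of freedom, $g\in\mathbb R^{a-1}$ is Gaussian, $S'\sim\mathcal W(a-1,b-1)$, and the three are independent.

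**Theorem 2.3** (see [11, Theorem 1.1]). *Let $G\in\mathbb R^{n\times b}$ and $g\in\mathbb R^n$ be Gaussian. For every bounded set $\mathcal X\subset\mathbb R^n$,*

$$\mathbb E\sup_{x\in\mathcal X}\Big|\,b^{-1/2}\|G^Tx\|-\|x\|\,\Big|\le Cb^{-1/2}\,\mathbb E\sup_{x\in\mathcal X}|g^Tx|.$$

## 3. Hidden null vectors

Fix $0<\eta\le1/10$ and integers $d,N,\nu$ with

$$16d\le N\le d^2,\qquad \nu=\lceil d/1000\rceil. \tag{5}$$

We assume that $d$ exceeds a sufficiently large absolute constant. No constant in this section depends on $\eta$.

Let $\pi$ be the law of a vector $u\in\mathbb R^d$ for which the entries of $2\sqrt d\,u$ are independent and uniform on $[-1,-1+\eta]\cup[1-\eta,1]$. We write $\pi(y)$ for its density. Note that $(1-\eta)/2\le\|u\|\le1/2$.

**Lemma 3.1.** *For every orthogonal projector $P$ of rank $j$,*

$$\pi\{y:\|Py\|^2>\tfrac12\|y\|^2\}\le2^{j/2}e^{-d/10}.$$

*Proof.* Let $\bar u=2\sqrt d\,u$. Its entries are independent, symmetric, and bounded by one, so $\mathbb Ee^{a^T\bar u}\le e^{\|a\|^2/2}$ for all $a$. With an independent Gaussian vector $g$,

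$$\mathbb Ee^{\|P\bar u\|^2/4}=\mathbb Ee^{g^TP\bar u/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}=2^{j/2}.$$

On the event in question, $\|P\bar u\|^2>0.4d$. Markov's inequality gives the claim. ∎

Take independent matrices $S_1\sim\mathcal W(\nu,d)$ and $S_2\sim\mathcal W(N-d,N-d+\nu)$, and an independent Gaussian matrix $\Gamma\in\mathbb R^{(N-d)\times d}$. Given $V\in\mathbb R^{\nu\times d}$ with orthonormal rows, define the symmetric matrix $W$ of order $N$ by

$$\begin{bmatrix}y\\x\end{bmatrix}^TW\begin{bmatrix}y\\x\end{bmatrix}=\|S_1^{1/2}Vy\|^2+\|\Gamma y+S_2^{1/2}x\|^2,\qquad y\in\mathbb R^d,\ x\in\mathbb R^{N-d}. \tag{6}$$

The projection of $\ker W$ onto the first $d$ coordinates is $F:=\ker V$. We use two laws, and in both of them the choices below are independent of $(S_1,S_2,\Gamma)$.

- Under the *reference law* $\mathbb P_0$, the matrix $V$ is uniformly distributed.
- Under the *planted law* $\mathbb P$, we draw $u\sim\pi$ and then draw $V$ uniformly subject to $Vu=0$.

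Under $\mathbb P_0$ we have $W\sim\mathcal W(N,N-d+\nu)$. To see this, split an $(N-d+\nu)\times N$ Gaussian matrix as $[X_1,X_2]$, where $X_1$ has $d$ columns. Put $S_2=X_2^TX_2$ and $U=X_2S_2^{-1/2}$, and complete $U$ to an orthogonal matrix $[U,U_\perp]$. Then $\Gamma=U^TX_1$ and $U_\perp^TX_1$ are Gaussian, and independent of each other and of $X_2$. The polar decomposition of $U_\perp^TX_1$ is $S_1^{1/2}V$, and $\|X_1y+X_2x\|^2$ equals the right-hand side of (6).

Integrals over a subspace are taken with respect to its Lebesgue measure.

**Lemma 3.2.** *There is a number $\kappa=\kappa(d,\nu)>0$ such that, for all nonnegative measurable functions $\psi$,*

$$\mathbb E_0\int_F\psi(y)\,dy=\kappa\int_{\mathbb R^d}\psi(y)\|y\|^{-\nu}dy, \tag{7}$$

$$\mathbb E\,\psi(W,u)=\kappa^{-1}\,\mathbb E_0\int_F\psi(W,y)\|y\|^\nu\pi(y)\,dy. \tag{8}$$

*Proof.* The orthogonal group acts transitively on the pairs $(V,e)$ with $\|e\|=1$ and $Ve=0$, so these pairs carry a unique invariant probability measure. It can be generated by drawing either $V$ or $e$ first. Polar coordinates in $F$ and in $\mathbb R^d$ therefore give

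$$\mathbb E_0\int_F\psi(W,y)\,dy=\kappa\int_{\mathbb R^d}\mathbb E_y[\psi(W,y)]\,\|y\|^{-\nu}dy.$$

Here $\mathbb E_y$ refers to $V$ uniform subject to $Vy=0$, and $\kappa$ is the ratio of the areas of the unit spheres of $\mathbb R^{d-\nu}$ and $\mathbb R^d$. Both formulas are special cases. ∎

By (8), a property of $W$ that holds $\mathbb P_0$-almost surely also holds $\mathbb P$-almost surely.

Now fix a deterministic algorithm that makes $T\le N/2$ products with $W$. By orthogonalizing its queries and adding others if necessary, we may assume that they are orthonormal vectors $v_1,\dots,v_T$. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ answers.

We next describe what remains unknown under $\mathbb P_0$, following [4] and [20, Lemma 4.1]. Complete $v_1,\dots,v_t$ to an $\mathcal F_t$-measurable orthonormal basis, with $v_{t+1}$ as the next vector if $t<T$. In this basis, let $W_t$ be the Schur complement of the leading $t\times t$ block of $W$. We claim that

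$$W_t\mid\mathcal F_t\ \sim\ \mathcal W(N-t,N-t-d+\nu),\qquad F=Z_t\ker W_t, \tag{9}$$

for an $\mathcal F_t$-measurable matrix $Z_t\in\mathbb R^{d\times(N-t)}$.

For $t=0$ this holds with $Z_0Z_0^T=I$. Given $\mathcal F_t$, the next answer is equivalent to the first column of $W_t$, that is, to the pair $(\chi,g)$ in (G3). The new Schur complement is the matrix $S'$ in (G3), and $\ker W_t=\{(-g^Tx/\chi,\,x):x\in\ker S'\}$. Hence (9) persists with

$$Z_{t+1}=Z_t\begin{bmatrix}-g^T/\chi\\ I\end{bmatrix}, \tag{10}$$

up to an $\mathcal F_{t+1}$-measurable orthogonal factor on the right. This factor changes neither the conditional law of $S'$ nor the following quantities:

$$\Sigma_t:=Z_tZ_t^T,\qquad \Psi_t:=\frac{\det((I+\Sigma_t)/2)}{\sqrt{\det\Sigma_t}},\qquad \rho_t(y):=\frac{y^T\Sigma_t^{-1}y}{\|y\|^2}.$$

In terms of the eigenvalues $\lambda_i$ of $\Sigma_t$,

$$\Psi_t=\prod_{i=1}^d\tfrac12\big(\lambda_i^{1/2}+\lambda_i^{-1/2}\big), \tag{11}$$

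and every factor is at least one. Put $\xi_{t+1}:=\|g\|^2/\chi^2$. The second factor in (10) has squared norm $1+\xi_{t+1}$. Thus $\Sigma_{t+1}\preceq(1+\xi_{t+1})\Sigma_t$, and so

$$\rho_{t+1}(y)\ge\rho_t(y)/(1+\xi_{t+1}). \tag{12}$$

The next lemma shows that $\Psi_t$ grows slowly, whichever queries are chosen.

**Lemma 3.3.** *For $1\le t\le T$, the matrix $\Sigma_t$ is almost surely nonsingular, and*

$$\mathbb E_0\Psi_t^2\le e^{C_0td/N},\qquad \mathbb E_0(1+\xi_t)^{2\nu}\le9^{2\nu},$$

*where $C_0$ is an absolute constant.*

*Proof.* We condition on $\mathcal F_t$, with $t<T$ and $\Sigma_t$ nonsingular, and write $\xi=\xi_{t+1}$. The variables $\chi^2$ and $\|g\|^2$ have $a=N-t-d+\nu\ge7N/16$ and $b=N-t-1$ degrees of freedom. Since $1/(1+\xi)$ has the beta distribution with parameters $a/2$ and $b/2$, and since $4\nu\le N/16$,

$$\mathbb E_0(1+\xi)^{2\nu}=\prod_{i=1}^{2\nu}\frac{a+b-2i}{a-2i}\le9^{2\nu}.$$

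For $j\in\{0,1\}$, let $D_j=\det(jI+\Sigma_{t+1})/\det(jI+\Sigma_t)$. Write $(jI+\Sigma_t)^{-1/2}Z_t=[z,Z']$, where $z$ is the first column, and put $h=Z'g/\chi$. Then $zz^T+Z'Z'^T\preceq I$, and (10) gives

$$D_j=\det\big(I+(\xi-1)zz^T-zh^T-hz^T\big)=(1-z^Th)^2+\|z\|^2\big(\xi-1-\|h\|^2\big). \tag{13}$$

We estimate the terms of (13), using $\|\chi^{-2}\|_{L^8}\le C/N$.

- The variable $z^TZ'g$ is centered normal with variance at most one, and it is independent of $\chi$. Hence $z^Th$ has mean zero and $L^8$ norm at most $CN^{-1/2}$.
- The matrix $Z'$ is a contraction of rank at most $d$. Hence $\|h\|^2$ has $L^4$ norm at most $Cd/N$.
- The variable $\xi-1=(\|g\|^2-\chi^2)/\chi^2$ has mean $(d-\nu+1)/(a-2)\le Cd/N$ and $L^4$ norm at most $C(d+\sqrt N)/N$.

It follows that

$$|\mathbb E_0D_j-1|\le Cd/N,\qquad \|D_j-1\|_{L^4}\le C\sqrt{d/N}. \tag{14}$$

We also need a lower bound on $D_0$. For $j=0$ we have $Z'Z'^T=I-zz^T$. Let $\alpha=\|z\|$. After orthogonal changes of coordinates, $z=\alpha e_1$ and $Z'g=(\sqrt{1-\alpha^2}\,g_1,g_2,\dots,g_d)$. With $\omega=\sum_{i>d}g_i^2$, formula (13) becomes

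$$D_0=\big(\sqrt{1-\alpha^2}-\alpha g_1/\chi\big)^2+\alpha^2\omega/\chi^2.$$

This is a positive definite quadratic form in the unit vector $(\sqrt{1-\alpha^2},\alpha)$. Its determinant is $\omega/\chi^2$, and its trace is $1+(g_1^2+\omega)/\chi^2$. The smaller eigenvalue is at least the determinant divided by the trace, so

$$D_0\ge\frac{\omega}{\chi^2+g_1^2+\omega}>0.$$

Thus $\Sigma_{t+1}$ is nonsingular. As $\omega$ has at least $3N/8$ degrees of freedom, we also have $\|1/D_0\|_{L^2}\le C$. Finally,

$$\frac{\Psi_{t+1}^2}{\Psi_t^2}=\frac{D_1^2}{D_0}=2D_1-D_0+\frac{(D_1-D_0)^2}{D_0}.$$

By (14) and the Cauchy–Schwarz inequality, the conditional mean of this ratio is at most $1+C_0d/N$. Since $\Psi_0=1$, the lemma follows by induction. ∎

**Lemma 3.4.** *Let $t\le T$, and let the Borel set $\mathcal S\subset\mathbb R^d\setminus\{0\}$ depend measurably on the first $t$ answers. Then*

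$$\mathbb P(u\in\mathcal S)\le2^\nu\,\mathbb E_0\Big[\Psi_t\int_{\mathcal S}\rho_t(y)^{-\nu/2}\pi(y)\,dy\Big].$$

*Proof.* Work under $\mathbb P_0$ and condition on $\mathcal F_t$. The matrix $\Sigma_t^{-1/2}Z_t$ has orthonormal rows. By (9), $\tilde F:=\Sigma_t^{-1/2}F$ is therefore a uniformly distributed subspace of dimension $d-\nu$.

Order the eigenvalues of $\Sigma_t$ increasingly. The Jacobian of $\Sigma_t^{1/2}:\tilde F\to F$ is at most $\prod_{i>\nu}\lambda_i^{1/2}$. We apply (7) to $\tilde F$ and then substitute $y=\Sigma_t^{1/2}x$. For $\psi\ge0$, this gives

$$\begin{aligned}\mathbb E_0\Big[\int_F\psi(y)\,dy\,\Big|\,\mathcal F_t\Big]&\le\kappa\prod_{i>\nu}\lambda_i^{1/2}\int_{\mathbb R^d}\psi(\Sigma_t^{1/2}x)\|x\|^{-\nu}dx\\&=\kappa\prod_{i\le\nu}\lambda_i^{-1/2}\int_{\mathbb R^d}\psi(y)\,(y^T\Sigma_t^{-1}y)^{-\nu/2}dy.\end{aligned}$$

By (11), $\prod_{i\le\nu}\lambda_i^{-1/2}\le2^\nu\Psi_t$. It remains to take $\psi(y)=\mathbf 1_{\mathcal S}(y)\|y\|^\nu\pi(y)$ and use (8). ∎

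The lemma says that the answers can strongly favor $u$ only if $\Psi_t$ is large or $\rho_t(u)$ is small. By (12), $\rho_t(u)$ can become small only by passing through moderate values, and at such values the lemma is effective.

**Theorem 3.5.** *There are absolute constants $c_1,d_0>0$ with the following property. Suppose that (5) holds, $d\ge d_0$, and $0<\eta\le1/10$. If a randomized algorithm makes at most $c_1N$ products with $W$ and returns $\hat y\in\mathbb R^d$, then*

$$\mathbb P\big\{(\hat y^Tu)^2>\tfrac12\|\hat y\|^2\|u\|^2\big\}\le0.01.$$

*Proof.* By conditioning on the seed, we may take the algorithm to be deterministic. Let $c_1=\min\{1/2,\,1/(400C_0)\}$. Then $\mathbb E_0\Psi_t^2\le e^{d/400}$ for $t\le T$. Note also that $12^\nu\le12e^{d/400}$.

Let $P$ project onto the eigenvectors of $\Sigma_t$ with eigenvalue greater than $2$. Each such eigenvalue contributes a factor greater than $e^{1/20}$ to (11), so $\operatorname{rank}P\le20\log\Psi_t$. If $\rho_t(y)<1/4$, then $\|Py\|^2>\|y\|^2/2$. Lemma 3.1 thus gives $\pi\{\rho_t<1/4\}\le\Psi_t^7e^{-d/10}$. A probability does not exceed its fourteenth root, and hence

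$$\pi\{\rho_t<1/4\}\le\Psi_t^{1/2}e^{-d/140}. \tag{15}$$

For $1\le t\le T$, let $\mathcal S_t=\{y:\rho_{t-1}(y)\ge1/4>\rho_t(y)\}$. On this set, (12) gives $\rho_t^{-\nu/2}\le2^\nu(1+\xi_t)^{\nu/2}$. By Lemma 3.4, (15), Hölder's inequality, and Lemma 3.3,

$$\begin{aligned}\mathbb P(u\in\mathcal S_t)&\le4^\nu e^{-d/140}\,\mathbb E_0\big[\Psi_t^{3/2}(1+\xi_t)^{\nu/2}\big]\\&\le4^\nu e^{-d/140}\,(\mathbb E_0\Psi_t^2)^{3/4}\,3^\nu\ \le\ 12e^{-d/500}.\end{aligned}$$

Next let $\mathcal S=\{y:\rho_T(y)\ge1/4,\ (\hat y^Ty)^2>\frac12\|\hat y\|^2\|y\|^2\}$. Lemma 3.4 and Lemma 3.1 with $j=1$ give

$$\mathbb P(u\in\mathcal S)\le4^\nu\sqrt2\,e^{-d/10}\,\mathbb E_0\Psi_T\le12e^{-d/500}.$$

Since $\rho_0\equiv1$, the event in the theorem implies $u\in\mathcal S\cup\mathcal S_1\cup\dots\cup\mathcal S_T$. Its probability is therefore at most $12d^2e^{-d/500}$, which is below $0.01$ for large $d$. ∎

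## 4. Lower bounds

We now construct an ETR subproblem whose $\varepsilon$-solutions reveal $u$. Fix the absolute constants

$$\zeta:=2^{-4000}/12,\qquad\eta:=(\zeta/80)^2,$$

and put $\beta:=4\varepsilon/\eta$. We make no attempt to optimize these values.

### 4.1. The hard instances

Let $J$ and $w$ be positive integers, and let $d=Jw$. In addition to (5), assume that

$$2000\le w\le\frac{\eta^4}{256\,r^2\varepsilon^2},\qquad N\le n-1,\qquad N\le\frac{d}{\sqrt{10^7\beta}}. \tag{16}$$

Split $y\in\mathbb R^d$ into $J$ blocks $y^{(j)}$ of length $w$, and let

$$|y|_*:=\Big(\sum_{j=1}^J\|y^{(j)}\|_\infty^2\Big)^{1/2}.$$

Take an $\eta$-net of the unit sphere of $\mathbb R^J$ with at most $(3/\eta)^J$ points. Let $\mathcal A$ consist of all vectors obtained by selecting one position in each block, writing the entries of a net point in these positions, and putting zeros elsewhere. These are unit vectors, and

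$$|\mathcal A|\le(3w/\eta)^J,\qquad(1-\eta)|y|_*\le\max_{a\in\mathcal A}a^Ty\le|y|_*. \tag{17}$$

The lower estimate follows by selecting an entry of largest modulus in each block.

The variables are $p=(p_0,y,x)\in\mathbb R\times\mathbb R^d\times\mathbb R^{N-d}$, together with $n-N-1$ variables that occur only in the norm constraint. Put $\lambda=\sqrt{10^5N/d}$, draw $W$ from the planted law, and consider

$$\begin{aligned}\min\quad&f(p)=p_0+\frac\beta2\left(\frac1d\begin{bmatrix}y\\\lambda x\end{bmatrix}^TW\begin{bmatrix}y\\\lambda x\end{bmatrix}-\|y\|^2\right)\\ \text{s.t.}\quad&a^Ty\le\frac1{2\sqrt w}+4rp_0\quad(a\in\mathcal A),\qquad p_0\ge0,\qquad\|p\|\le1.\end{aligned} \tag{18}$$

Only the Hessian $M$ is random. It satisfies $M\succeq-\beta I$, and a product with $M$ can be computed from one product with $W$. The linear term has norm one.

For $r\le1/4$, the feasible region contains the ball of radius $r$ centered at the point with $p_0=1/2$ and all other coordinates zero. Indeed, on this ball we have $\|p\|\le3/4$, $p_0\ge1/4$, and $a^Ty\le r\le4rp_0$.

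**Lemma 4.1.** *Suppose that (5) and (16) hold and that $d$ exceeds a sufficiently large absolute constant. With probability at least $0.98$, we have $\|M\|\le1$ and every $\varepsilon$-solution of (18) satisfies $(y^Tu)^2>\frac12\|y\|^2\|u\|^2$.*

*Proof.* We first describe the good event. By (G1), with probability $1-Ce^{-cd}$,

$$S_1\succeq\tfrac d4I,\qquad\|W\|^{1/2}\le\|S_1\|^{1/2}+\|\Gamma\|+\|S_2\|^{1/2}\le9\sqrt N. \tag{19}$$

Let $x_u=-S_2^{-1/2}\Gamma u$, so that $(u,x_u)\in\ker W$. By (G2), $\mathbb E\|x_u\|^2\le(N-d)/(4(\nu-1))\le500N/d$. Hence, with probability at least $0.99$,

$$\|x_u/\lambda\|^2\le1/2. \tag{20}$$

Let $\mathcal Y$ be the set of vectors in $\mathbb R^d$ whose entries have constant modulus on each block. It is a union of at most $2^d$ subspaces of dimension $J$, and $J\le\nu/2$ by (16). We claim that, with probability at least $1-2^{-d/2}$,

$$\|Vy\|\ge\zeta\operatorname{dist}(y,\mathbb Ru)\qquad\forall y\in\mathcal Y. \tag{21}$$

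To see this, condition on $u$ and project these subspaces onto $u^\perp$. Take $\zeta$-nets of the unit spheres of the projections, with at most $2^d(3/\zeta)^{\nu/2}$ points in total. Since $Vu=0$ and $\|V\|=1$, a failure of (21) implies $\|Ve\|\le2\zeta$ for some net point $e$.

For fixed $e$, the variable $\|Ve\|^2$ has the beta distribution with parameters $a=\nu/2$ and $b=(d-1-\nu)/2\ge1$. Integration over $[0,1/2]$ shows that the beta integral is at least $2^{-(a+b)}/a$. Therefore $\mathbb P(\|Ve\|\le2\zeta)\le2^{d/2}(2\zeta)^\nu$. The union bound gives a failure probability of at most $2^{3d/2}(12\zeta)^{\nu/2}\le2^{-d/2}$, as claimed.

For large $d$, (19)–(21) hold together with probability at least $0.98$. Assume that they hold. As $M$ is a difference of two positive semidefinite matrices, (16) gives

$$\|M\|\le\beta\max\{1,\ 81\lambda^2N/d\}\le10^7\beta N^2/d^2\le1.$$

Since $|u|_*\le1/(2\sqrt w)$, the point $(0,u,x_u/\lambda)$ is feasible. Its value is at most $-\beta(1-\eta)^2/8$. Because $\varepsilon=\beta\eta/4$, an $\varepsilon$-solution $(p_0,y,x)$ has value at most $-\frac\beta2(\frac14-\eta)$. By (6) and (19), this implies

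$$\frac{2p_0}\beta+\frac14\|Vy\|^2+\frac14-\eta\le\|y\|^2. \tag{22}$$

In particular, $p_0\le\beta/2$. The constraints, (16), and (17) now yield

$$(1-\eta)\sqrt w\,|y|_*\le\tfrac12+2r\beta\sqrt w\le\tfrac12(1+\eta).$$

Obtain $\bar y\in\mathcal Y$ from $y$ by raising the modulus of each entry to the largest modulus in its block, keeping the signs and treating zero as positive. Then

$$\|y\|^2\le\|\bar y\|^2=w|y|_*^2\le\tfrac14+2\eta.$$

Comparison with (22) shows that

$$\|Vy\|^2\le12\eta,\qquad\|\bar y-y\|^2\le\|\bar y\|^2-\|y\|^2\le3\eta.$$

Thus $\|V\bar y\|\le6\sqrt\eta$, and (21) gives

$$\operatorname{dist}(y,\mathbb Ru)\le\sqrt{3\eta}+6\sqrt\eta/\zeta\le1/10.$$

Since $\|y\|^2\ge1/5$ by (22), the assertion follows. ∎

### 4.2. Lower bound for the number of products

**Theorem 4.2.** *There are absolute constants $c,C,\varepsilon_0,n_0>0$, with $C\varepsilon_0\le1$, for which the following holds. Let*

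$$0<\varepsilon\le\varepsilon_0,\qquad0<r\le1/4,\qquad n\ge n_0,\qquad m\ge(r\varepsilon)^{-2}.$$

*Then there are a unit vector $q$ and a system of at most $m$ inequalities such that*

(i) *$\Omega$ contains the origin and a ball of radius $r$;*

(ii) *any randomized algorithm that returns an $\varepsilon$-solution with probability at least $2/3$ for every $M$ with $-C\varepsilon I\preceq M\preceq I$ needs, in the worst case, at least*

$$c\min\Big\{n,\ \frac{\log m}{r^2\varepsilon^{5/2}\log(2/(r\varepsilon))}\Big\}$$

*products.*

*Proof.* We first choose the parameters of (18). Put

$$w_*=\Big\lfloor\frac{\eta^4}{256r^2\varepsilon^2}\Big\rfloor,\qquad J_*=\Big\lfloor\frac{\log m}{2\log(1/(r\varepsilon))}\Big\rfloor\ge1,\qquad\bar d=\min\Big\{J_*w_*,\Big\lfloor\frac{n-1}{16}\Big\rfloor\Big\},$$

and then

$$w=\min\{w_*,\bar d\},\qquad J=\lfloor\bar d/w\rfloor,\qquad d=Jw,\qquad N=\min\Big\{n-1,\Big\lfloor\frac d{\sqrt{10^7\beta}}\Big\rfloor\Big\}.$$

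We have $1\le J\le J_*$ and $\bar d/2\le d\le\bar d$. For small $\varepsilon_0$ and large $n_0$, the numbers $w$ and $d$ exceed any prescribed absolute constant, (16) holds, and $N\ge16d$. There are two cases.

- If $\bar d=J_*w_*$, then $d\ge w_*\ge(10^7\beta)^{-1/2}$, so $N\le d^2$. Moreover, $N\ge c\min\{n,\,J_*w_*\varepsilon^{-1/2}\}$.
- Otherwise $N\le n-1\le16(2d+1)\le d^2$, and $N\ge16d\ge n/4$.

In both cases (5) holds, and $N$ is at least a constant multiple of the minimum in (ii). The number of inequalities is at most

$$1+(3w/\eta)^J\le(6w/\eta)^J\le(r\varepsilon)^{-2J_*}\le m.$$

The origin is feasible, and the inscribed ball was exhibited after (18). This proves (i).

Suppose that an algorithm as in (ii) uses at most $c_1N$ products. Run it on (18), stop it if it exceeds this budget, and return the $y$-part of its output. By Lemma 4.1, this vector satisfies $(y^Tu)^2>\frac12\|y\|^2\|u\|^2$ with probability at least $0.98\cdot2/3$. This contradicts Theorem 3.5. ∎

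*Remark 4.1.* The error bounds in [17] contain a factor depending on $1/(1-\tau)$, where $\tau$ is the distance from the origin to the polyhedron divided by the trust-region radius. In (18) we have $\tau=0$. The lower bound thus holds when this regularity constant takes its best possible value.

*Remark 4.2.* If $M\succeq-\varepsilon I$, the accelerated projected gradient method [2, Theorem 10.34], applied to $f+\frac\varepsilon2\|\cdot\|^2$, finds an $\varepsilon$-solution with $O(\varepsilon^{-1/2})$ products for all $m$ and $r$. The amount of negative curvature in Theorem 4.2 is therefore the least possible, up to a constant factor.

## 5. Algorithm description

In this section we minimize $f+\varphi$ over $\Phi$, where $\varphi$ is the penalty (3) with any $R\ge4$. Lemma 2.2 then gives the result for (1). We assume $\|M\|\le1$, $\|q\|\le1$, $m\ge1$, and $0<\varepsilon<1$. Set

$$\delta=\frac\varepsilon{17},\qquad L_1=2\log\frac{2R}\delta,\qquad d_1=\Big\lceil\frac{2R^2\log2m}{\delta^2}\Big\rceil,\qquad d_2=\lceil C_1L_1^2d_1\rceil,$$

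$$k=\lceil C_1\delta^{-1/2}\log(n/\delta)\rceil,\qquad\ell=\lceil C_1\delta^{-1/2}L_1\rceil,$$

where $C_1$ is a sufficiently large absolute constant. If $d_1\ge n$, we read $M$ with $n$ products, so we assume $d_1<n$.

The method uses two independent Gaussian blocks, $G_1\in\mathbb R^{n\times d_1}$ and $G_2\in\mathbb R^{n\times d_2}$. The first confines the nonconvexity to a known subspace. The second replaces the constraint normals.

### 5.1. Isolating the negative curvature

Let $Q$ be an orthonormal basis of $\mathcal K:=\mathcal K_k(M,G_1)$, and let $\vartheta$ be the $d_1$th smallest eigenvalue of $Q^TMQ$. The following lemma is a form of the gap-free analysis of randomized block Krylov methods in [13]. We include a proof of the version we need.

**Lemma 5.1.** *With probability at least $0.9$, every unit vector $v\perp\mathcal K$ satisfies $v^TMv\ge\vartheta-4\delta$.*

*Proof.* Let $U$ contain orthonormal eigenvectors for the $d_1$ smallest eigenvalues of $M$, and let $\bar\lambda$ be the largest of these eigenvalues. Each row of $(U^TG_1)^{-1}$ has the norm of the reciprocal of a standard normal variable. Hence $\|(U^TG_1)^{-1}\|\le20d_1^{3/2}$ with probability at least $0.96$. By Markov's inequality, $\|G_1\|\le5n$ with probability at least $0.96$. Assume that both bounds hold. Then

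$$\|G_1a\|\le100n^3\|U^TG_1a\|\qquad\forall a\in\mathbb R^{d_1}.$$

For $t\ge-1-\delta$, put $\psi_t(x)=\mathscr T_{k-1}(t+\delta+1-x)/\mathscr T_{k-1}(1+\delta)$. Then $\psi_t\ge1$ on $(-\infty,t]$. By (4) and the choice of $k$, we have $|\psi_t|\le\sqrt{\delta/2}/(100n^3)$ on $[t+\delta,1]$.

First take $t=\bar\lambda$. A vector $x=\psi_t(M)G_1a\in\mathcal K$ has norm at least $\|U^TG_1a\|$. Its component along eigenvalues above $\bar\lambda+\delta$ therefore has norm at most $\sqrt{\delta/2}\,\|x\|$, and so $x^TMx\le(\bar\lambda+2\delta)\|x\|^2$. These vectors form a subspace of dimension $d_1$. Hence $\vartheta\le\bar\lambda+2\delta$.

Next take $t=\bar\lambda-\delta$, and let $\mathcal E\subset\operatorname{range}U$ be spanned by the eigenvectors with eigenvalue at most $t$. Any $x\in\mathcal E$ equals $\psi_t(M)x'$ for some $x'\in\mathcal E$ with $\|x'\|\le\|x\|$. Choose $a$ with $UU^TG_1a=x'$. Then

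$$\|\psi_t(M)G_1a-x\|=\|\psi_t(M)(I-UU^T)G_1a\|\le\sqrt{\delta/2}\,\|x\|.$$

A unit vector $v\perp\mathcal K$ thus has a component of norm at most $\sqrt{\delta/2}$ in $\mathcal E$. Consequently, $v^TMv\ge\bar\lambda-2\delta\ge\vartheta-4\delta$. ∎

For the rest of the analysis, we condition on a $G_1$ for which the conclusion of Lemma 5.1 holds. Put $A=I-M\succeq0$ and

$$\theta=\min\{0,\vartheta-4\delta\},\qquad Y=AQ(Q^TAQ)^\dagger Q^TA,\qquad H=M-\theta I+Y. \tag{23}$$

The matrix $Y$ is the Nyström approximation of $A$, and it is known explicitly. It equals $A^{1/2}PA^{1/2}$, where $P$ projects onto $A^{1/2}\mathcal K$. Hence $0\preceq Y\preceq A\preceq2I$ and $(A-Y)Q=0$. Together with Lemma 5.1, this gives $0\preceq A-Y\preceq(1-\theta)I$. Since $H=(1-\theta)I-(A-Y)$, we obtain

$$0\preceq H\preceq3I. \tag{24}$$

Define

$$\tilde f(p):=f(p)+\varphi(p)+\tfrac\theta2(1-\|p\|^2).$$

On $\Phi$ we have $\tilde f\le f+\varphi$. The next lemma shows that little is lost by minimizing $\tilde f$ instead. It combines the step to the boundary of Moré and Sorensen [12] with an approximate form of the dimension condition in [10]. A direction exactly orthogonal to all constraint normals may require a subspace of dimension $m+1$, whereas a nearly orthogonal one exists in dimension $d_1$.

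**Lemma 5.2.** *From $p\in\Phi$ one can compute, without further products, a point $p'\in\Phi$ with $f(p')+\varphi(p')\le\tilde f(p)+10\delta$.*

*Proof.* If $\theta=0$, take $p'=p$. Otherwise $\theta=\vartheta-4\delta$. A uniformly random unit vector $z$ in the span of the $d_1$ lowest Ritz vectors satisfies $\mathbb Ee^{tb_i^Tz}\le e^{t^2/(2d_1)}$ for all $t$ and $i$. Hence $\mathbb E\|Bz\|_\infty\le\sqrt{2\log(2m)/d_1}\le\delta/R$. We can therefore fix a unit vector $z\in\mathcal K$ with

$$R\|Bz\|_\infty\le\delta,\qquad z^T(M-\theta I)z\le4\delta.$$

The equation $\|p+\alpha z\|=1$ has a nonnegative root and a nonpositive root, both of modulus at most $2$. Since $Mz$ is known, we can choose one with $\alpha z^T((M-\theta I)p+q)\le0$. For $p'=p+\alpha z$,

$$f(p')+\varphi(p')=\tilde f(p')\le\tilde f(p)+2\alpha^2\delta+|\alpha|\delta\le\tilde f(p)+10\delta.\qquad∎$$

### 5.2. Replacing the constraint normals

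For $y\in\Phi$, let

$$\tilde f_y(p):=\tilde f(p)+\tfrac12(p-y)^TY(p-y),\qquad\mathcal V(y):=\min_{p\in\Phi}\tilde f_y(p).$$

Then $\tilde f\le\tilde f_y$ and $\min_\Phi\mathcal V=\min_\Phi\tilde f$. The quadratic part of $\tilde f_y$ has Hessian $H$, so $\tilde f_y$ is convex. By (3) and the minimax theorem,

$$\mathcal V(y)=\tfrac\theta2+\tfrac12y^TYy+\max_{\mu\in\Lambda}\big\{\mathcal R(q-Yy+B^T\mu)-\gamma^T\mu\big\}, \tag{25}$$

where $\mathcal R(g):=\min_{p\in\Phi}\{\frac12p^THp+g^Tp\}$. We need to estimate $\mathcal R$ at all arguments in (25) simultaneously. The following formula expresses it through Euclidean norms, which a Gaussian sketch can estimate; compare [14].

**Lemma 5.3.** *For every $g\in\mathbb R^n$,*

$$\mathcal R(g)=-\frac12\int_0^\infty\min\{1,\|(H+sI)^{-1}g\|^2\}\,ds.$$

*Proof.* By convex duality, $-2\mathcal R(g)=\inf_{\sigma>0}\{\sigma+g^T(H+\sigma I)^{-1}g\}$. The expression in braces equals $\int_0^\sigma1\,ds+\int_\sigma^\infty\|(H+sI)^{-1}g\|^2ds$. The last integrand is nonincreasing in $s$, so the infimum is the integral of the smaller of the two integrands. ∎

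For $s\ge\delta$, define the polynomial $\phi_s$ of degree $\ell-1$ by

$$1-(x+s)\phi_s(x)=\mathscr T_\ell(1-2x/3)/\mathscr T_\ell(1+2s/3),$$

and put $E_s=\phi_s(H)$. By (4), (24), and the choice of $\ell$,

$$\|E_s-(H+sI)^{-1}\|\le\frac\delta{2RL_1s},\qquad\|E_s\|\le\frac2s. \tag{26}$$

Let $\mathcal Z=\operatorname{span}\{q\}+\operatorname{range}Y$, and let $\Pi_s$ be the orthogonal projector onto $E_s\mathcal Z$. We keep the component in this subspace exactly and sketch only the rest:

$$e_s(g)^2:=\|\Pi_sE_sg\|^2+d_2^{-1}\|G_2^T(I-\Pi_s)E_sg\|^2,$$

$$\hat{\mathcal R}(g):=-\frac12\int_\delta^{4R^2/\delta}\min\{1,e_s(g)^2\}\,ds.$$

Let $\hat{\mathcal V}$ be the continuous function obtained from (25) by replacing $\mathcal R$ with $\hat{\mathcal R}$.

**Lemma 5.4.** *The function $\hat{\mathcal V}$ is determined by at most $2\ell(d_1+d_2+1)$ further products. With probability at least $0.9$ over $G_2$, we have $|\hat{\mathcal V}(y)-\mathcal V(y)|\le3\delta$ for all $y\in\Phi$.*

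*Proof.* Let $\mathcal L_j=\mathcal K_{k+j}(M,G_1)+\mathcal K_j(M,[q,G_2])$. Since $\operatorname{range}Y\subset\mathcal K_{k+1}(M,G_1)$, we have $\mathcal Z+\operatorname{range}G_2\subset\mathcal L_1$ and $H\mathcal L_j\subset\mathcal L_{j+1}$. The stated number of products gives the action of $M$ on $\mathcal L_{2\ell}$, and hence the actions of $E_s$ and $E_s^2$ on $\mathcal L_1$ for every $s$. These determine $\Pi_s$, $E_s\Pi_s$, and $E_sG_2$. By symmetry of $E_s$, they determine $e_s(g)$ for every $g$.

Now let $g=q-Yy+B^T\mu$ with $y\in\Phi$ and $\mu\in\Lambda$. Then $\|g\|\le3+R\le2R$. Restricting the integral in Lemma 5.3 to $[\delta,4R^2/\delta]$ therefore changes $\mathcal R(g)$ by at most $\delta$. Over this interval, $\int ds/s=L_1$. The function $\frac12\min\{1,x^2\}$ is $1$-Lipschitz, so by (26), replacing $(H+sI)^{-1}$ with $E_s$ adds an error of at most $\delta$.

Since $q-Yy\in\mathcal Z$, the vector $(I-\Pi_s)E_sg$ lies in $\mathcal X_s:=(I-\Pi_s)E_sB^T\Lambda$. Thus

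$$\big|e_s(g)-\|E_sg\|\big|\le\Delta_s:=\sup_{x\in\mathcal X_s}\Big|d_2^{-1/2}\|G_2^Tx\|-\|x\|\Big|.$$

The set $\mathcal X_s$ depends on neither $y$ nor $G_2$. It is the convex hull of the origin and $m$ points of norm at most $2R/s$. Theorem 2.3 gives $\mathbb E\Delta_s\le CRs^{-1}\sqrt{\log(2m)/d_2}$, and hence

$$\mathbb E\int_\delta^{4R^2/\delta}\Delta_s\,ds\le CRL_1\sqrt{\log(2m)/d_2}\le\delta/10.$$

With probability at least $0.9$, this integral is at most $\delta$. Then $|\hat{\mathcal R}(g)-\mathcal R(g)|\le3\delta$ for all the vectors $g$ considered, and (25) gives the claim. ∎

### 5.3. The complete method

**Algorithm 1** (randomized block Lanczos method for the penalized subproblem).

1. Run $k$ block Lanczos steps from $G_1$, and form $\theta$ and $Y$ by (23).
2. Continue this process for $2\ell$ steps. Also run $2\ell$ steps from $[q,G_2]$.
3. Find a global minimizer $\hat y$ of $\hat{\mathcal V}$ on $\Phi$. This uses no products.
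4. Starting from the origin, apply $\lceil\sqrt{6/\delta}\,\rceil$ accelerated proximal gradient steps to $\tilde f_{\hat y}$. Use step size $1/3$, and take $\varphi$ plus the indicator of $\Phi$ as the nonsmooth term. Call the result $p$.
5. Return the point $p'$ of Lemma 5.2.

**Theorem 5.5.** *Let $\|M\|\le1$, $\|q\|\le1$, $m\ge1$, and $0<\varepsilon<1$.*

(i) *For every $R\ge4$, with probability at least $0.8$, Algorithm 1 returns $p'\in\Phi$ with $f(p')+\varphi(p')\le\min_\Phi(f+\varphi)+\varepsilon$. The number of products is*
$$O\big(R^2\varepsilon^{-5/2}(\log^3(R/\varepsilon)+\log n)\log2m\big).$$

(ii) *Under Assumption 2.1, an $\varepsilon$-solution of (1) is obtained with probability at least $0.8$ from*
$$O\big(r^{-2}\varepsilon^{-5/2}(L^3+\log n)\log2m\big)$$
*products, where $L=\log(2/(r\varepsilon))$. These can be arranged in $O(\varepsilon^{-1/2}(L+\log n))$ block steps.*

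*Proof.* The conclusions of Lemmas 5.1 and 5.4 hold together with probability at least $0.81$. In that case,

$$\mathcal V(\hat y)\le\min_\Phi\tilde f+6\delta\le\min_\Phi(f+\varphi)+6\delta.$$

By (24), the smooth part of $\tilde f_{\hat y}$ is convex with a $3$-Lipschitz gradient, and a minimizer over $\Phi$ lies within distance one of the origin. After $j$ accelerated steps, the error is therefore at most $6/(j+1)^2$ [2, Theorem 10.34]. Each step uses one product. Thus

$$\tilde f(p)\le\tilde f_{\hat y}(p)\le\mathcal V(\hat y)+\delta.$$

Lemma 5.2 adds $10\delta$, so the total error is at most $17\delta=\varepsilon$. The number of products is at most $kd_1+2\ell(d_1+d_2+1)+\lceil\sqrt{6/\delta}\,\rceil$, which proves (i). Part (ii) follows with $R=4/r$ and Lemma 2.2. ∎

Since $n$ products always determine $M$, Theorems 4.2 and 5.5 prove (2).

*Remark 5.1.* The function $f+\varphi$ is the model minimized in trust-region methods based on the $\ell_\infty$ penalty [19]. Part (i) applies to it even when the inequalities are inconsistent. Conversely, Lemma 2.2 transfers Theorem 4.2 to this model with $r=4/R$. For $R\ge16$, $\varepsilon\le\varepsilon_0$, $n\ge n_0$, and $m\ge(R/\varepsilon)^2$, its complexity is therefore $\min\{n,R^2\varepsilon^{-5/2}\log m\}$, up to logarithmic factors in $n$ and $R/\varepsilon$.

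## 6. Conclusion and future work

Consider normalized ETR subproblems with an inscribed ball of radius $r\le1/4$ and with $m\ge(r\varepsilon)^{-2}$ inequalities. For small $\varepsilon$ and large $n$, we have shown that global accuracy $\varepsilon$ costs $\min\{n,r^{-2}\varepsilon^{-5/2}\log m\}$ products, up to logarithmic factors in $n$ and $1/(r\varepsilon)$. In this range, the linear dependence on the number of constraints in [17] can be made logarithmic, but the factor $r^{-2}\varepsilon^{-5/2}$ cannot be avoided.

These results concern products only. Step 3 of Algorithm 1 is a nonconvex global optimization problem, as is the projected problem in [17]. We claim no polynomial bound on its arithmetic cost, and we have not tested the method numerically. It would be useful to know whether a local solver for this step works well in practice. The exact logarithmic factors in (2) also remain open, in particular whether $\log n$ must multiply $\log m$.

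## References

[1] A. S. Bandeira, D. Kunisky, and A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, in Proceedings of ITCS, 2020.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] D. Bienstock and A. Michalka, *Polynomial solvability of variants of the trust-region subproblem*, in Proceedings of SODA, 2014, pp. 380–390.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of COLT, 2020.

[5] S. Burer and B. Yang, *The trust region subproblem with non-intersecting linear constraints*, Math. Program., 149 (2015), pp. 253–264.

[6] Y. Carmon and J. C. Duchi, *First-order methods for nonconvex quadratic minimization*, SIAM Rev., 62 (2020), pp. 395–436.

[7] C. D'Ambrosio, L. Liberti, P.-L. Poirion, and K. Vu, *Random projections for quadratic programs*, Math. Program., 183 (2020), pp. 619–647.

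[8] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[9] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[10] V. Jeyakumar and G. Y. Li, *Trust-region problems with linear inequality constraints: Exact SDP relaxation, global optimality and robust optimization*, Math. Program., 147 (2014), pp. 171–206.

[11] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, *A simple tool for bounding the deviation of random matrices on geometric sets*, in Geometric Aspects of Functional Analysis, Springer, 2017; arXiv:1603.00897.

[12] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[13] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, in Advances in Neural Information Processing Systems 28, 2015.

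[14] M. Pilanci and M. J. Wainwright, *Randomized sketches of convex programs with sharp guarantees*, IEEE Trans. Inform. Theory, 61 (2015), pp. 5096–5115.

[15] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[16] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of STOC, 2018.

[17] L. Song and W. H. Yang, *A block Lanczos method for the extended trust-region subproblem*, SIAM J. Optim., 29 (2019), pp. 571–594.

[18] K. Vu, P.-L. Poirion, C. D'Ambrosio, and L. Liberti, *Random projections for trust region subproblems*, preprint, arXiv:1706.02730, 2017.

[19] Y. Yuan, *On the convergence of a new trust region algorithm*, Numer. Math., 70 (1995), pp. 515–539.

[20] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matrix-vector complexity of low-rank approximation*, preprint, arXiv:2609.35840, 2026.
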